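\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\exn}{{\bf E}}
\newcommand{\pr}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\La}{\Lambda}
\newcommand{\ind}{{\bf 1}}
\newcommand{\Con}{{\bf [C$_{\boldsymbol{1}}$]}}
\newcommand{\Conn}{{\bf [C$_{\boldsymbol{2}}$]}}
\newcommand{\todi}{\stackrel{d}{\longrightarrow}}

\newtheorem{theo}{Theorem}
\newtheorem{lemo}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rema}{Remark}

\title{A dichotomy for records in $F^\al$-schemes with Gaussian dependence under Berman's condition}
\author{Claude}
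\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We keep the marginal distributions of Nevzorov's $F^\al$-scheme, but replace independence with the copula of a stationary Gaussian sequence with correlations~$r_n$. We assume Berman's condition $r_n\ln n\to0$, and that the record probabilities of the independent scheme are of exact order~$1/n$, as they are for identical marginals. If $\sum_n n^{-1}r_n^2\ln^3n<\infty$, then the dependent and independent sequences can be coupled so that their partial maxima and record indicators eventually coincide almost surely. The classical limit theorems for the number of records then carry over. If the series diverges, then under every coupling the partial maxima eventually coincide with probability zero. Thus, for $r_n\sim(\ln n)^{-a}$ with $a>1$, an exact coupling exists if and only if $a>2$. The proof rests on a two-sided estimate of the total variation distance between the two sequences of maxima in terms of a Hilbert--Schmidt norm.
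\end{abstract}

\section{Introduction and main results}

Given a sequence $\boldsymbol X=\{X_n\}_{n\ge1}$ of random variables (r.v.'s), define its partial maxima, record indicators and record counts by
\[
M_n:=\max_{k\le n}X_k,\qquad I_1:=1,\quad I_n:=\ind(X_n>M_{n-1}),\qquad N_n:=\sum_{k\le n}I_k .
\]
In Nevzorov's $F^\al$-scheme the observations are independent, and the $n$th one has distribution function (d.f.)~$F^{\al_n}$, where $F$ is continuous and $\al_n>0$. As in~\cite{HeBo19}, the letters $\Xc_n,\Mc_n,\Ic_n,\Nc_n$ will refer to that scheme. Its record indicators are independent, with
\[
p_n:=\pr(\Ic_n=1)=\al_n/s_n,\qquad s_n:=\al_1+\cdots+\al_n ,
\]
so the limit theory for $\Nc_n$ is that of sums of independent Bernoulli r.v.'s; see~\cite{Ne01}. The choice $\al_n\equiv1$ gives the i.i.d.\ case.

For dependent observations this structure is lost, and exact formulae become unwieldy even in the Gaussian case~\cite{FaKhPa18}. The strongest way of recovering the limit theory is an \emph{exact coupling}: a joint construction in which, with probability one, $(M_n,I_n)=(\Mc_n,\Ic_n)$ for all sufficiently large~$n$ (``eventually'', or ``ev.'').

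Two kinds of such results are closest to ours. He and Borovkov~\cite{HeBo19} constructed an exact coupling for their threshold $F^\al$-schemes. These allow dependence below a moving threshold, but the conditional law of $X_n$ above the threshold must not depend on the past. That excludes every non-trivially correlated stationary Gaussian sequence. For stationary sequences, couplings with i.i.d.\ records originate in the work of Haiman. The Gaussian case was treated in~\cite{Ha87}, and then by Haiman and Puri~\cite{HaPu93}, who weakened the assumptions and included several upper order statistics. To our knowledge, the available sufficient conditions require the correlations $r_n$ to be at least summable, and no matching necessary condition is known.

The weak limit theory needs far less. By Berman's theorem~\cite{Be64}, the Gaussian maximum has the same limit law as in the i.i.d.\ case once $r_n\ln n\to0$. The limit law changes when $r_n\ln n$ tends to a positive constant~\cite{MiYl75}. This leaves a wide range, containing the usual long-memory models, in which one may ask whether the records are eventually those of an independent sequence.

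Our main result, Theorem~\ref{th1}, answers this question for all correlation functions satisfying Berman's condition. Nothing is assumed about their sign or regularity, or about the spectral measure. The answer is a dichotomy of the Feldman--H\'ajek type. It is derived from our second result, Theorem~\ref{th2}, which gives the order of the total variation distance between the two sequences of maxima over any late time interval.

The criterion has a simple heuristic explanation. A record at time $i$ in a standard Gaussian sequence is roughly an exceedance of a level near $\sqrt{2\ln i}$ that has probability~$1/i$. Two distant exceedances have covariance close to $2r_{j-i}\sqrt{\ln i\ln j}/(ij)$. Normal comparison and Chen--Stein bounds add up the absolute values of such covariances, and for $r_n\sim(\ln n)^{-a}$ that sum is finite only if $a>3$. We show that the relevant quantity is the sum of the \emph{squared correlations} of the exceedances, which is finite for $a>2$.

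We now give the formal statements. Let $\boldsymbol Z=\{Z_n\}_{n\ge1}$ be a stationary Gaussian sequence with standard normal marginal d.f.~$\Phi$ and correlations $r_{i-j}:=\exn Z_iZ_j$. With $F^\leftarrow$ the generalized inverse of $F$, put
\begin{equation}\label{X}
X_n:=F^\leftarrow\bigl(\Phi(Z_n)^{1/\al_n}\bigr),\qquad n\ge1 .
\end{equation}
Then $X_n$ has d.f.~$F^{\al_n}$. Independent $Z_n$'s give the $F^\al$-scheme, while $F=\Phi$ and $\al_n\equiv1$ give $\boldsymbol X=\boldsymbol Z$. We will use two conditions:

\medskip
\Con~~$0<\inf_n np_n\le\sup_n np_n<\infty$;

\smallskip
\Conn~~$r_n\ln n\to0$ as $n\to\infty$.

\medskip\noindent
Condition \Con\ holds if $\al_n\equiv1$ or, more generally, if $\al_n$ is regularly varying with index greater than~$-1$.

Fix an integer $d\ge1$. For $n\ge d$, let $M_n^{(d)}$ be the vector of the $d$ largest of $X_1,\ldots,X_n$, in decreasing order, and define $\Mc_n^{(d)}$ in the same way. Set
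\[
\Gamma:=\sum_{n\ge1}\frac{r_n^2\ln^3n}{n}.
\]

\begin{theo}\label{th1}
Let $\boldsymbol X$ be given by~\eqref{X}, and let \Con\ and \Conn\ hold.
\begin{enumerate}
\item[\rm(i)] If $\Gamma<\infty$, then there is a coupling of $\boldsymbol X$ and $\boldsymbol\Xc$ for which
\[
\pr\bigl((M^{(d)}_n,I_n)=(\Mc^{(d)}_n,\Ic_n)\ {\rm ev.}\bigr)=1 .
\]
\item[\rm(ii)] If $\Gamma=\infty$, then the laws of $\{M_n\}$ and $\{\Mc_n\}$ are mutually singular on the tail $\si$-algebra. In particular, $\pr(M_n=\Mc_n\ {\rm ev.})=0$ for every coupling.
\end{enumerate}
\end{theo}

Part (i) transfers to $\boldsymbol X$ the limit theorems for the record counts. It also transfers Klass's criterion~\cite{Kl85} for the growth of maxima, in the form obtained for $F^\al$-schemes in~\cite{HeBo19}.

\begin{coro}\label{co1}
Let \Con\ and \Conn\ hold and $\Gamma<\infty$. Then $N_n/\ln s_n\to1$ a.s.,
\[
\frac{N_n-\ln s_n}{\sqrt{\ln s_n}}\todi N(0,1),\qquad
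\limsup_{n\to\infty}\frac{\pm(N_n-\ln s_n)}{\sqrt{2\ln s_n\,\ln\ln\ln s_n}}=1\quad\mbox{a.s.}
\]
Further, let $\ell_n$ be non-decreasing, $q_n:=1-F(\ell_n)\to0$ and $s_nq_n\to\infty$. Then $\pr(M_n>\ell_n\ {\rm ev.})$ equals $1$ if $\sum_ne^{-s_nq_n}(1-e^{-\al_{n+1}q_n})<\infty$, and $0$ otherwise.
\end{coro}

\begin{rema}\rm
If $r_n=O((\ln n)^{-a})$ for some $a>2$, then \Conn\ holds and $\Gamma<\infty$. This covers fractional Gaussian noise with any Hurst index in $(0,1)$. If $|r_n|$ is non-increasing, then $\Gamma<\infty$ implies~\Conn. On the other hand, $r_n=(\ln(|n|+e))^{-a}$ is a correlation function by P\'olya's criterion. For $1<a\le2$ the corresponding Gaussian maximum has the classical Gumbel limit, and yet the tail of a single trajectory of $\{M_n\}$ distinguishes it from the i.i.d.\ case with probability one.
\end{rema}

\begin{rema}\rm
Part (ii) concerns the maxima, which encode both the record times and the record values. We do not claim that $\Gamma<\infty$ is necessary for a coupling of the indicators alone, or for the conclusions of Corollary~\ref{co1}.
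\end{rema}

For random elements $\zeta,\zeta'$, write $d_{TV}(\zeta,\zeta'):=\sup_B|\pr(\zeta\in B)-\pr(\zeta'\in B)|$. For $d\le n\le n'$, let
\[
D(n,n'):=d_{TV}\bigl(\{M_k^{(d)}\}_{k=n}^{n'},\{\Mc_k^{(d)}\}_{k=n}^{n'}\bigr),\qquad
H(n,n'):=\Bigl(\sum_{n\le i<j\le n'}r_{j-i}^2\frac{\ln i\ln j}{ij}\Bigr)^{1/2}.
\]

\begin{theo}\label{th2}
Let $\boldsymbol X$ be given by~\eqref{X}, and let \Con\ and \Conn\ hold.
\begin{enumerate}
\item[\rm(i)] There are constants $0<c\le C<\infty$ and a sequence $\delta_n\to0$, depending only on $\{r_k\}$, $\{\al_k\}$ and $d$, such that
\[
c\,\bigl(H(n,n')\wedge1\bigr)-\delta_n\le D(n,n')\le C\,H(n,n')+\delta_n,\qquad d\le n\le n'<\infty .
\]
\item[\rm(ii)] For any square integrable function $\zeta$ of $\boldsymbol Z$, one has $\sup_B|{\rm Cov}(\zeta,\ind_B)|\to0$ as $n\to\infty$. Here $B$ ranges over the events determined by $M_n^{(d)},\ldots,M_{n'}^{(d)}$ for some $n'$ with $H(n,n')\le1$.
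\end{enumerate}
\end{theo}

The proof starts from the Gaussian interpolation of Slepian~\cite{Sl62} and Berman~\cite{Be64}, but estimates the derivatives in $L^2$ instead of term by term. As in~\cite{HeBo19}, values below a threshold are ignored. Non-random thresholds alone would lose an unbounded factor in the criterion, so we also use random ones, built from the observations in one residue class of indices. Finally, the $L^2$ estimate needs an independent noise component, which $\boldsymbol Z$ may lack. We show that a little noise can be added at negligible cost in total variation.

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{th1}]
We derive it from Theorem~\ref{th2}. The coefficient of $r_l^2$ in $H^2(n,\infty)$ is $\sum_{i\ge n}\ln i\,\ln(i+l)/(i(i+l))$. It is at most $Cl^{-1}\ln^3(l+1)$, and for $l\ge n^2$ it is at least $cl^{-1}\ln^3l$. Hence $H(n,\infty)\to0$ if $\Gamma<\infty$, and $H(n,\infty)=\infty$ for all $n$ otherwise. Note also that
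\begin{equation}\label{step}
H^2(n,j)-H^2(n,j-1)\le Cj^{-1}\ln^3j,\qquad j>n .
\end{equation}

(i) The total variation distance between $\{M_k^{(d)}\}_{k\ge n}$ and $\{\Mc_k^{(d)}\}_{k\ge n}$ equals $\sup_{n'}D(n,n')$, so it tends to zero. By Goldstein's maximal coupling theorem (\cite{Go79}; see also Ch.~4 in~\cite{Th00}), two random sequences in a Polish space that have this property can be coupled so as to agree eventually a.s. Extend this coupling to $\boldsymbol X$ and $\boldsymbol\Xc$ using regular conditional distributions. Since $I_n=\ind(M_n>M_{n-1})$, the indicators eventually agree as well.

(ii) Take $d=1$, and let $n'=n'(n)$ be the largest integer with $H(n,n')\le1$. By~\eqref{step}, $H(n,n')\to1$. Theorem~\ref{th2}(i) then provides indicator functions $f_n$ such that the r.v.'s
\[
\chi_n:=f_n(M_n,\ldots,M_{n'}),\qquad \chi'_n:=f_n(\Mc_n,\ldots,\Mc_{n'})
\]
satisfy $\liminf_n(\exn\chi_n-\exn\chi_n')>0$. Pass to a subsequence along which $\exn\chi_n\to a$ and $\exn\chi'_n\to a'<a$.

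Theorem~\ref{th2}(ii) also applies to the independent scheme, for which $H\equiv0$. Therefore $(\chi_n,\chi_n')\to(a,a')$ weakly in $L^2\oplus L^2$ along the subsequence. By the Banach--Saks theorem, the arithmetic means of a further subsequence converge in norm. So some subsequence of these means converges a.s.

Let $B$ be the set of real sequences for which the corresponding means of the $f_n$'s tend to~$a$. Each coordinate enters only finitely many $f_n$'s, so $B$ is a tail set. It contains $\{M_n\}$ with probability one and $\{\Mc_n\}$ with probability zero. Theorem~\ref{th1} is proved.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co1}]
In the coupling of Theorem~\ref{th1}(i), the difference $N_n-\Nc_n$ is eventually constant. Since $s_{k-1}/s_k=1-p_k$ and $\sum p_k^2<\infty$, both the mean and the variance of $\Nc_n$ equal $\ln s_n+O(1)$, and they tend to infinity by~\Con. The assertions on $N_n$ now follow from the central limit theorem and Kolmogorov's law of the iterated logarithm for bounded independent summands. Finally, $\pr(M_n>\ell_n\ {\rm ev.})=\pr(\Mc_n>\ell_n\ {\rm ev.})$, and for the latter probability the stated criterion is Corollary~2(iv) of~\cite{HeBo19}.
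\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
We set up the notation, prove seven lemmata, and then combine them.

The map $x\mapsto F^\leftarrow(e^x)$ is strictly increasing on $(-\infty,0)$, so we may take $F(x)=e^x$, $x\le0$. Then
\[
X_i=g_i(Z_i),\qquad g_i(z):=-\La(z)/\al_i,\qquad \La:=-\ln\Phi .
\]
The letters $c,C$ denote positive constants that depend only on $\{r_k\}$, $\{\al_k\}$ and $d$ and may change from place to place. By \Con, $\ln(s_i/s_{i-1})\asymp1/i$. Hence
\begin{equation}\label{reg}
\al_i\asymp s_i/i,\qquad c(j/i)^c\le s_j/s_i\le(j/i)^C\quad\mbox{for } i\le j .
\end{equation}
Let $\varphi:=\Phi'$. Since $\La(y)\asymp\varphi(y)/y$ for $y\ge1$,
\begin{equation}\label{tail}
\La(y+z/\sqrt t)\ge c\La(y)e^{-4z-z^2/t},\qquad 1\le y\le2\sqrt t,\quad z\ge0 .
\end{equation}

Fix an integer $L\ge2$. Until the last step of the proof we assume that
\[
H:=H(n,n')\le1 .
\]
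Let $m$ be the largest power of two not exceeding $n/L$, and $W:=\{m,\ldots,n'\}$. Unless stated otherwise, the indices $i,j$ range over~$W$. All the estimates below hold for sufficiently large~$n$. Limits and $o(1)$ terms refer to $n\to\infty$ with $L$ fixed, and are uniform in~$n'$. Constants that may depend on $L$ are written as $c_L,C_L$.

Put $t_i:=\ln i$ and $\ep_i:=t_i^{-2}$. Define the thresholds $u_i$ by
\[
\La(u_i)=t_i^{1/4}/i,\qquad\mbox{so that}\quad u_i^2\sim2t_i .
\]
For $y\in\R^W$, let $V_k(y)$ be the ordered vector of the $d$ largest of the numbers $g_i(y_i\vee u_i)$, $m\le i\le k$, and let $V(y):=\{V_k(y)\}_{k=n}^{n'}$.

Write $Z:=(Z_i)_{i\in W}$ and $R:=(r_{i-j})_{i,j\in W}$. Let $\xi=(\xi_i)_{i\in W}$ be a standard normal vector independent of~$Z$. For $\theta\in[0,1]$, set
\[
Y_i:=\sqrt\theta\,Z_i+\si_i\xi_i,\qquad \si_i:=(1-\theta+\theta\ep_i^2)^{1/2}.
\]
Thus $Y=\xi$ for $\theta=0$, and $Y=Z+\ep\xi:=(Z_i+\ep_i\xi_i)_{i\in W}$ for $\theta=1$. The covariance matrix of $Y$ is
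\[
\Sigma=\theta R+(1-\theta){\rm Id}+\theta\,{\rm diag}(\ep_i^2).
\]
A subscript $J$ on a vector or matrix denotes restriction to the index set~$J$.

Since $r_l\to0$, the spectral measure of $\boldsymbol Z$ has no atoms. A non-zero trigonometric polynomial has finitely many zeros, so all the matrices $R_J$ are non-singular. For $|J|\le4$ their eigenvalues are bounded away from zero uniformly in~$J$. Indeed, any sequence of such sets has a subsequence along which each gap is constant or tends to infinity, and then $R_J$ converges to a block diagonal matrix with non-singular blocks. In particular, $r^*:=\sup_{l\ge1}|r_l|<1$. Put
\[
\gamma:=(1-r^*)/12,\qquad\mbox{so that}\quad 2/(1+r^*)>1+6\gamma .
\]

Call $i$ and $j$ \emph{neighbours} if $|i-j|\le(i\wedge j)^\gamma$. Otherwise $|i-j|\ge((i\vee j)/2)^\gamma$, and so, by \Conn,
\begin{equation}\label{far}
|r_{i-j}|\,t_{i\vee j}=o(1)\quad\mbox{uniformly over non-neighbours } i,j\in W .
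\end{equation}
The \emph{clusters} of a set $J\subset W$ are its connected components under the neighbour relation. Define
\[
\pi(J):=\prod_{G}(\min G)^{-1-4\gamma\ind(|G|>1)},
\]
the product being over the clusters $G$ of~$J$.

An \emph{edge} is a pair $e=(i,j)$ with $i\le j$; it is a \emph{loop} if $i=j$. Set
\[
a_e:=\begin{cases}r_{j-i},& i<j,\\ \ep_i^2/2,& i=j,\end{cases}\qquad\quad
K_e=K_{ij}=K_{ji}:=a_e^2\,t_it_j .
\]
By $e\cup e'$ we mean the set of the endpoints of two edges.

\begin{lemo}\label{le1}
The following relations hold.
\begin{enumerate}
\item[\rm(i)] $h:=\max_i\sum_{j\ne i}K_{ij}/j\to0$. Moreover, $H^2(m,n')$ and $H^2(n+1,n')$ both equal $H^2+o(1)$.
\item[\rm(ii)] $\sup_{a\in\Z}\sum_j|r_{j-a}|\,t_j^{3/4}/j\to0$.
\item[\rm(iii)] $\sum_{i\ne j}r_{i-j}^2\,t_i^{-3/4}t_j^{11/4}/(ij)\le C_L$.
\item[\rm(iv)] $\Pi:=\sum_{e,e'}K_eK_{e'}\,\pi(e\cup e')\le H^4+o(1)$.
\end{enumerate}
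\end{lemo}

\begin{proof}
Let
\[
\rho_k^2:=2^{-k}\sum_{0\le l<2^k}r_l^2,\qquad v_k:=2^{-k}\sum_{2^k\le l<2^{k+1}}r_l^2 .
\]
By \Conn, $k\rho_k\to0$ and $k^2v_k\to0$. We use a classical argument of Wiener. The sequence $\{r_l^2\}$ is positive definite and the Fej\'er kernel is non-negative. So, by the spectral representation, $\sum_l(1-2^{-k}|l|)^+r_{a+l}^2$ is maximal at $a=0$. Consequently,
\begin{equation}\label{wiener}
2^{-k}\sum_{a\le l<a+2^k}r_l^2\le4\rho_k^2,\qquad a\in\Z .
\end{equation}

Write $m=2^{k_0}$, let $2^{k_1}\le n'<2^{k_1+1}$, and put $A_k:=k(k-k_0+1)$. Note that $k_1>k_0$. We claim that
\begin{equation}\label{dyad}
\sum_{k=k_0}^{k_1}kA_k\rho_k^2\le C_L .
\end{equation}
Let $k_2$ be the least integer with $2^{k_2}\ge2n$, so that $k_2-k_0\le C_L$. If $k_2\le k\le k_1-2$ and $2^k\le l<2^{k+1}$, then the coefficient of $r_l^2$ in $H^2$ is at least
\[
\sum_{n\le i\le2^k}\frac{t_it_{i+l}}{i(i+l)}\ge c\,2^{-k}k^2(k-k_2+1)\ge c_L2^{-k}kA_k .
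\]
For $k_0\le k<k_2$ we have $kA_kv_k\le C_Lk^2v_k\to0$. Hence $\sum_{k=k_0}^{k_1-2}kA_kv_k\le C_L$. Next,
\[
\rho_k^2=2^{k_0-k}\rho_{k_0}^2+\sum_{k_0\le l<k}2^{l-k}v_l,\qquad
kA_k\le(1+k-l)^3\,lA_l\quad(k_0\le l\le k).
\]
This bounds the part of the sum in~\eqref{dyad} with $k<k_1$. The last term is bounded because $\rho_{k_1}\le2\rho_{k_1-1}$ by~\eqref{wiener}.

Below, the $k$th block is the set of $j\in W$ with $2^k\le j<2^{k+1}$.

(i) Choose $\kappa=\kappa_n\to0$, $\kappa>0$, so that $k\rho_k\le\kappa$ for $k\ge k_0$ and $|r_l|t_l\le\kappa$ for $l\ge m/2$. By~\eqref{wiener}, the $k$th block contributes at most $Ck\rho_k^2$ to $\sum_jr_{i-j}^2t_j/j$. It also contributes at most $Ck\kappa^2/t_i^2$. For $2^{k+2}>i$ this follows from the first bound, and otherwise from $i-j\ge i/2$.

By the second bound, the blocks with $A_k\le t_i/\kappa$ contribute at most $C\kappa/t_i$ in total. By the first bound and~\eqref{dyad}, the other blocks contribute at most $C_L\kappa/t_i$. Thus $h\le C_L\kappa$. The remaining assertion follows from
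\[
H^2(m,n')-H^2(n+1,n')\le h\sum_{m\le i\le n}1/i\le C_Lh .
\]

(ii) By~\eqref{wiener}, the $k$th block contributes at most $Ck^{3/4}\rho_k$. By the Cauchy--Schwarz inequality and~\eqref{dyad}, the square of the total is at most
\[
C_L\sum_{k\ge k_0}k^{-1/2}(k-k_0+1)^{-1}\to0 .
\]

(iii) The pairs with $j\le i^4$ contribute at most $CH^2(m,n')$. If $j>i^4$, then $j$ lies in a block with $k\ge4k_0$, where $A_k\ge k^2/2$. For such a block, summation over $j$ gives at most $Ck^{11/4}\rho_k^2$, and summation over $i<2^{k+1}$ then gives a factor~$Ck^{1/4}$. Now apply~\eqref{dyad}.

(iv) Call a cluster of $e\cup e'$ \emph{special} if it has more than one point or contains the endpoint of a loop from $\{e,e'\}$. First consider the terms with no special clusters. Disjoint edges contribute at most $H^4(m,n')$. Edges with exactly one common point contribute at most $2hH^2(m,n')$. The terms with $e=e'$ contribute $o(1)H^2(m,n')$, since $K_e=o(1)$ for them by~\eqref{far}.

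In every other term, the special clusters take up at least two of the four endpoints. The remaining endpoints, if any, either form an edge, or are each joined by an edge to a special cluster. By~\eqref{far}, $K\le1$ on edges between different clusters. So, for fixed special clusters, summation over the remaining endpoints gives a factor that is bounded in view of~(i).

The special clusters with least point $a$, weighted by $\pi$ and by their internal edges, contribute at most
\[
Ca^{3\gamma}t_a^4\,a^{-1-4\gamma}+Ct_a^{-6}/a .
\]
The first term covers clusters with several points, and the second a single point with a loop. The sum over $a\ge m$ is $o(1)$. There are boundedly many ways to distribute four endpoints among clusters, so (iv) follows.
\end{proof}

\begin{lemo}\label{le2}
Let $2m\le k\le n'$, and let $B$ be a set of at least $k/(100d)$ integers from $(k/2,k]$. Then, for all $y\in\R$ and $\theta\in[0,1]$,
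\[
\pr\Bigl(\max_{l\in B}Y_l\le y\Bigr)\le C\bigl((k\La(y))\wedge t_k\bigr)^{-16}.
\]
The same bound holds with $Z$ in place of~$Y$.
\end{lemo}

\begin{proof}
Write $t:=t_k$. We may assume that $1\le k\La(y)\le t$, so that $y\sim\sqrt{2t}$. As $y>0$, rescaling the $Y_l$'s to unit variance can only increase the probability.

We compare the rescaled r.v.'s with $t^{-1/2}\zeta+(1-1/t)^{1/2}\xi_l$, where $\zeta\sim N(0,1)$ is independent of~$\xi$. The normal comparison lemma (Theorem~4.2.1 in~\cite{LeLiRo83}) states the following. For normal vectors with standard marginals and correlations $\lambda^1_{ij}$ and $\lambda^0_{ij}$, the probability that all the components are at most $y$ is larger for the first vector by no more than
\[
\frac1{2\pi}\sum_{i<j}(\lambda^1_{ij}-\lambda^0_{ij})^+(1-\lambda_{ij}^2)^{-1/2}e^{-y^2/(1+\lambda_{ij})},\qquad
\lambda_{ij}:=|\lambda^1_{ij}|\vee|\lambda^0_{ij}| .
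\]
Here $\lambda^0_{ij}=1/t$, so by~\eqref{far} only neighbours contribute. The sum is therefore at most $Ck^{1+\gamma}e^{-y^2/(1+r^*)}\le k^{-\gamma}\le t^{-16}$.

Given $\zeta$, the probability for the comparison vector is at most
\[
\exp\{-|B|\La(y+z/\sqrt t)\},\qquad z:=2(1+|\zeta|).
\]
By~\eqref{tail} and the inequality $e^{-x}\le Cx^{-16}$, its expectation is at most $C(k\La(y))^{-16}\exn e^{64z+16z^2/t}$. The last expectation is bounded for large~$t$.
\end{proof}

\begin{lemo}\label{le3}
One has $\pr\bigl(V(Z)\ne\{M_k^{(d)}\}_{k=n}^{n'}\bigr)\le CL^{-c}+o(1)$.
\end{lemo}

\begin{proof}
For $2m\le k\le n'$, let $E(k,\lambda)$ be the event that at least $d$ of the $X_l$'s with $k/2<l\le k$ exceed $-\lambda/s_k$. Split $(k/2,k]$ into $d$ nearly equal parts. Then Lemma~\ref{le2} and~\eqref{reg} give
\[
\pr(E(k,\lambda)^c)\le C(\lambda\wedge t_k)^{-16}.
\]

First take $\lambda:=(s_n/s_m)^{1/2}\ge cL^c$. By the union bound,
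\[
\pr(M_{m-1}>-\lambda/s_n)\le\lambda s_m/s_n=1/\lambda .
\]
On $E(n,\lambda)\cap\{M_{m-1}\le-\lambda/s_n\}$, deleting $X_1,\ldots,X_{m-1}$ does not change $M_k^{(d)}$ for $k\ge n$.

Next, by~\eqref{reg}, there is a $c>0$ such that $g_i(u_i)\le-ct_k^{1/4}/s_k$ whenever $k/2\le i\le2k$. With probability at least $1-C\sum_{l>\log_2m}l^{-4}=1-o(1)$, the events $E(k,ct_k^{1/4})$ occur for all powers of two $k\in[2m,n']$. In that case, for each $j\in[n,n']$, the $d$th largest of $X_m,\ldots,X_j$ exceeds $g_i(u_i)$ for all $i\le j$. So replacing $Z_i$ with $Z_i\vee u_i$ changes nothing either.
\end{proof}

Now we introduce the random thresholds. Let $\Rc$ be a residue class modulo~$5$. For $i\in W\setminus\Rc$, put $k(i):=i\vee2m$ and define $U_i$ by
\[
g_i(U_i)=g_i(u_i)\vee\bigl(\mbox{the $d$th largest of } g_l(Y_l),\ l\in\Rc\cap(k(i)/2,k(i)]\bigr).
\]
The $U_i$'s depend only on $\{Y_l\}_{l\in\Rc}$. Since $n\ge2m$, the observations defining $U_i$ are present in every $V_k$ in which $Y_i$ is present. Hence
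\begin{equation}\label{shield}
V(Y)\mbox{ is unchanged if $Y_i$ is replaced with $Y_i\vee U_i$ for all } i\notin\Rc .
\end{equation}
The next lemma shows that these thresholds remove the factors $t_i^{1/4}$ which come with the non-random ones.

\begin{lemo}\label{le4}
Let $J\subset W$ and $1\le|J|\le4$.
\begin{enumerate}
\item[\rm(i)] $\pr\bigl(Z_i>u_i-3t_i^{-1/2}\mbox{ for all } i\in J\bigr)\le C\pi(J)\prod_{i\in J}t_i^{1/4}$.
\item[\rm(ii)] If $J\cap\Rc=\varnothing$, $\theta<1$ and $0\le q_i\le8$, then
\[
\exn\prod_{i\in J}\Bigl(\frac{1+|\xi_i|}{\si_i}\Bigr)^{q_i}\ind(Y_i>U_i)
\le C\pi(J)\prod_{i\in J}\bigl((1-\theta)^{-3/8}t_i^{1/2}\bigr)^{q_i}.
\]
\end{enumerate}
\end{lemo}

\begin{proof}
For $x\in\R^J$, put $z=z(x):=(1+\sum_{i\in J}x_i^2/t_i)^{1/2}$, and let $\Delta:={\rm diag}(t_i^{1/2})_{i\in J}$. We have $t_i/t_j\to1$ for neighbours, and~\eqref{far} for other pairs. Hence $\Delta^{-1}\Sigma_J\Delta=\Sigma_J+o(1)$. So this matrix has a bounded inverse, which gives
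\begin{equation}\label{inv}
|(\Sigma_J^{-1}x)_i|\le Czt_i^{1/2},\qquad i\in J .
\end{equation}

Let $\Sigma^0$ be obtained from $\Sigma_J$ by putting ones on the diagonal and zeros between different clusters. Its eigenvalues are also bounded away from zero, and $y:=(\Sigma^0)^{-1}x$ satisfies the bound in~\eqref{inv} by the same argument. The $(i,j)$ entry of $\Sigma_J-\Sigma^0$ is at most $(t_it_j)^{-1/2}$ in absolute value. Therefore
\[
x^\top\Sigma_J^{-1}x\ge2x^\top y-y^\top\Sigma_Jy\ge x^\top(\Sigma^0)^{-1}x-Cz^2 .
\]
So the density of $Y_J$ is at most
\begin{equation}\label{dens}
e^{Cz^2}\prod_Ge^{-\omega_G(x)/2},\qquad \omega_G(x):=x_G^\top(\Sigma^0_G)^{-1}x_G ,
\end{equation}
where $G$ runs over the clusters of~$J$. This bound factorizes over the clusters. It also holds for $Z_J$, which is the case $\theta=1$, $\ep\equiv0$.

Suppose that $|G|>1$ and $x_i>u_i-3t_i^{-1/2}$ for $i\in G$. For distinct $i,j\in G$, the Cauchy--Schwarz inequality gives
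\[
\omega_G(x)\ge\frac{(x_i+x_j)^2}{2+2r^*}\ge2(1+5\gamma)\ln\min G .
\]
Also $\omega_G(x)\ge c|x_G|^2$. Taking a convex combination, we get
\[
\omega_G(x)/2\ge(1+4\gamma)\ln\min G+c|x_G|^2 .
\]
So, whatever the constant in $e^{Cz^2}$, the factor of $G$ in~\eqref{dens} has integral at most $C(\min G)^{-1-4\gamma}$ over this region.

For a one-point cluster $\{i\}$ we have
\begin{equation}\label{single}
\int_{u_i-3t_i^{-1/2}}^\infty e^{Cx^2/t_i}\varphi(x)\,dx\le\frac{Ct_i^{1/4}}i,\qquad
\int_{u_i}^\infty\frac{e^{Cx^2/t_i}\varphi(x)}{1\vee(i\La(x))^2}\,dx\le\frac Ci .
\end{equation}
Indeed, the range $x>2t_i^{1/2}$ contributes $O(i^{-2})$. On the rest, the exponential factor is bounded, and one uses $\varphi\le|\La'|$ and~\eqref{tail}. This proves~(i).

For (ii), we first show that, for $i\in J$ and $x_i>u_i$,
\begin{equation}\label{cond}
\pr(U_i<x_i\,|\,Y_J=x)\le e^{Cz^2}\bigl(1\vee(i\La(x_i))\bigr)^{-16}.
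\end{equation}
We may assume that $1\le i\La(x_i)\le t_i^{1/4}$. Let $k:=k(i)\in[i,2i]$. Choose $d$ disjoint subsets of $\Rc\cap(k/2,k]$, each of size at least $k/(100d)$ and at distance at least $k/100$ from~$J$. If $U_i<x_i$, then for one of these sets, say $B$, we have $g_l(Y_l)<g_i(x_i)$ for all $l\in B$. By~\eqref{reg}, this implies $\max_BY_l\le w$, where $\La(w)=c\La(x_i)$.

For $l\in B$ and $j\in J$ one has $|l-j|\ge c(i\vee j)$, and so $|r_{l-j}|\le1/t_{i\vee j}$. By~\eqref{inv},
\[
|\exn(Y_l\,|\,Y_J=x)|\le Cz(x)\,t_i^{-1/2}.
\]
The residuals $Y_l':=Y_l-\exn(Y_l|Y_J)$ are independent of $Y_J$, and $\pr(z(Y_J)\le2)\ge1/2$. Hence, with $z=z(x)\ge1$,
\begin{align*}
\pr\Bigl(\max_BY_l\le w\,\Big|\,Y_J=x\Bigr)
&\le\pr\Bigl(\max_BY'_l\le w+Czt_i^{-1/2}\Bigr)\\
&\le2\pr\Bigl(\max_BY_l\le w+3Czt_i^{-1/2}\Bigr).
\end{align*}
Now~\eqref{cond} follows from Lemma~\ref{le2} and~\eqref{tail}.

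Given $Y_J=x$, the r.v.\ $\xi_i$ is normal with mean $\si_i(\Sigma_J^{-1}x)_i$ and variance at most one. Moreover,
\[
\si_i^2\ge(1-\theta)\vee\ep_i^2\ge(1-\theta)^{3/4}/t_i .
\]
So, by~\eqref{inv}, the conditional $L^{64}$ norm of $(1+|\xi_i|)/\si_i$ is at most $Cz(1-\theta)^{-3/8}t_i^{1/2}$.

The product in (ii) has at most eight factors. By H\"older's inequality with exponent $8$ for each of them and~\eqref{cond}, its conditional expectation given $Y_J=x$ is at most
\[
e^{Cz^2}\prod_{i\in J}\bigl((1-\theta)^{-3/8}t_i^{1/2}\bigr)^{q_i}\frac{\ind(x_i>u_i)}{1\vee(i\La(x_i))^2}.
\]
Integrate this against~\eqref{dens}, using the second bound in~\eqref{single} for one-point clusters and the estimate above for larger ones. Lemma~\ref{le4} is proved.
\end{proof}

The next lemma allows us to add noise to~$Z$. It will also give part~(ii) of the theorem.

\begin{lemo}\label{le5}
Let $b\in\R^W$ satisfy $|b_j|\le t_j^{-1/2}$ for all $j$, and put $\beta:=\sum_j|b_j|t_j^{3/4}/j$. Then, uniformly in~$b$,
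\[
d_{TV}\bigl(V(Z+b),V(Z)\bigr)\le C\sqrt\beta+o(1).
\]
\end{lemo}

\begin{proof}
We may assume that $\beta$ is positive and smaller than a suitable constant. We will construct a piecewise translation that moves the high coordinates of $Z$ exactly by $b$ and hardly changes its density.

Write $\|a\|:=\sum_j|a_j|t_j^{1/2}$. For $x\in\R^W$, let $S^+=S^+(x):=\{j:x_j>u_j-3t_j^{-1/2}\}$. For $x=Z$, Lemmata~\ref{le4}(i) and~\ref{le1}(iii) give
\[
\exn\sum_{j\in S^+}t_j^{-3/2}\to0,\qquad
\exn\sum_{i,j\in S^+,\,i\ne j}r_{i-j}^2\frac{t_j^{5/2}}{t_i}\le C_L,\qquad
\exn\|b_{S^+}\|\le C\beta .
\]
(In the second sum, neighbours contribute at most $C\sum_{i\ge m}i^{-1-3\gamma}t_i^2=o(1)$.) Let $\Omega_0$ be the set of $x$ such that
\[
\max_{i\in S^+}\sum_{j\in S^+\setminus\{i\}}|r_{i-j}|\Bigl(\frac{t_j}{t_i}\Bigr)^{1/2}\le\frac12,\qquad
\|b_{S^+}\|\le\sqrt\beta,\qquad \max_j|x_j|t_j^{-1/2}\le2 .
\]
The square of the first maximum is at most the product of the first two random sums above. So, by Markov's inequality and the normal tail bound,
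\[
\pr(Z\notin\Omega_0)\le C\sqrt\beta+o(1).
\]

For $S\subset W$, let $a^S$ be the vector $R_S^{-1}b_S$, extended by zeros outside~$S$. Then $(Ra^S)_j=b_j$ for $j\in S$.

Let $x\in\Omega_0$. The matrix $\bar R:=(|r_{i-j}|\ind(i\ne j))_{i,j\in S^+}$ has operator norm at most $1/2$ with respect to $\|\cdot\|$. Hence the vector $\bar a=\bar a(x):=\sum_{k\ge0}\bar R^k|b_{S^+}|$ satisfies $\|\bar a\|\le2\sqrt\beta$. For any $S\subset S^+$, the Neumann series for $R_S^{-1}$ gives $|a^S_j|\le\bar a_j$. As $\bar a=|b_{S^+}|+\bar R\bar a$, it follows that
\begin{equation}\label{in}
|(Ra^S)_j|\le\bar a_j,\qquad j\in S^+ .
\end{equation}
Considering $i\ge j/2$ and $i<j/2$ separately shows that $|r_{i-j}|t_i^{-1/2}\le Ct_j^{-1/2}$. Therefore
\begin{equation}\label{out}
|(Ra^S)_j|\le C\|\bar a\|t_j^{-1/2}\le t_j^{-1/2},\qquad j\notin S^+ .
\end{equation}

For levels $w_j\in[u_j-2t_j^{-1/2},u_j-t_j^{-1/2}]$, put
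\[
\Omega:=\{x\in\Omega_0:\ |x_j-w_j|>\bar a_j(x)\mbox{ for all } j\in S^+(x)\}.
\]
If each $w_j$ is drawn uniformly from its interval, then a given $x\in\Omega_0$ lies outside $\Omega$ with probability at most $2\|\bar a\|\le4\sqrt\beta$. So we can fix non-random levels for which $\pr(Z\notin\Omega)\le C\sqrt\beta+o(1)$. Define
\[
S(x):=\{j:x_j>w_j\}\subset S^+(x),\qquad \Psi(x):=x+Ra^{S(x)} .
\]

By~\eqref{in} and~\eqref{out}, $S(\Psi(x))=S(x)$ for $x\in\Omega$. Hence $\Psi$ is injective on~$\Omega$. Being a piecewise translation, it preserves Lebesgue measure there. Further, $V(\Psi(x))=V(x+b)$ on~$\Omega$: the $j$th coordinates of $\Psi(x)$ and $x+b$ agree if $j\in S(x)$, and otherwise both are at most~$u_j$. Finally, the density $\phi$ of $Z$ satisfies
\[
\frac{\phi(x)}{\phi(\Psi(x))}=\exp\bigl\{(a^{S(x)})^\top(x+b/2)\bigr\}\le e^{5\sqrt\beta},\qquad x\in\Omega .
\]
Changing variables, we obtain, for every Borel set $B$,
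\[
\pr(V(Z+b)\in B)\le\pr(Z\notin\Omega)+e^{5\sqrt\beta}\,\pr(V(Z)\in B).
\]
Lemma~\ref{le5} is proved.
\end{proof}

The first order term of the interpolation is given by the r.v.
\[
Q:=\exn\Bigl(\sum_{i<j}r_{j-i}\xi_i\xi_j\,\Big|\,V(\xi)\Bigr).
\]

\begin{lemo}\label{le6}
One has $\exn Q^4\le CH^4+o(1)$ and
\[
\bigl|2d_{TV}\bigl(V(Z+\ep\xi),V(\xi)\bigr)-\exn|Q|\bigr|\le CH^2+o(1).
\]
\end{lemo}

\begin{proof}
For a Borel function $f$ with $|f|\le1$, let $\psi(\theta):=\exn f(V(Y))$. As $\Sigma$ is non-singular, $\psi$ is smooth on $[0,1]$. The density of $Y$ is
\[
\phi_\theta(y)=\exn\prod_i\si_i^{-1}\varphi\bigl((y_i-\sqrt\theta Z_i)/\si_i\bigr),
\]
and it satisfies the usual Gaussian identity $\partial_\theta\phi_\theta=\sum_{e=(i,j)}a_e\,\partial_i\partial_j\phi_\theta$. Consequently,
\begin{equation}\label{deriv}
\psi'(\theta)=\sum_ea_e\,\exn f(V(Y))\eta_e,\qquad
\psi''(\theta)=\sum_{e,e'}a_ea_{e'}\,\exn f(V(Y))\eta_{e,e'}.
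\end{equation}
Here each $\eta$ equals $\prod_i\si_i^{-\nu_i}{\rm He}_{\nu_i}(\xi_i)$, where $\nu_i$ is the multiplicity of $i$ among the endpoints of the edges involved, and ${\rm He}_\nu:=(-1)^\nu\varphi^{(\nu)}/\varphi$ is the Hermite polynomial.

Each term involves at most four indices, so it avoids some residue class $\Rc$ modulo~$5$. Split the terms into five groups accordingly, and fix one group and its class~$\Rc$. Let
\[
\Gc_0:=\si(Z;\ \xi_l,\,l\in\Rc),\qquad \Gc:=\Gc_0\vee\si(Y_i\vee U_i,\ i\notin\Rc).
\]
By~\eqref{shield}, $V(Y)$ is $\Gc$-measurable. Given $\Gc_0$, observing $Y_i\vee U_i$ amounts to observing $\xi_i\vee w_i$ for a constant~$w_i$. So in~\eqref{deriv} we may replace each $\eta$ from the group with
\[
\exn(\eta|\Gc)=\prod_{i:\,\nu_i>0}\tau_{i,\nu_i},\qquad
\tau_{i,\nu}:=\si_i^{-\nu}\exn({\rm He}_\nu(\xi_i)|\Gc).
\]
Given $\Gc_0$, the r.v.'s $\tau_{i,\nu}$, $\nu\ge1$, have zero means and are independent for different~$i$. For $q\ge1$ and $\nu q\le8$, they satisfy
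\begin{equation}\label{score}
\exn(|\tau_{i,\nu}|^q\,|\,\Gc_0)\le C\,\exn\Bigl(\Bigl(\frac{1+|\xi_i|}{\si_i}\Bigr)^{\nu q}\ind(Y_i>U_i)\,\Big|\,\Gc_0\Bigr).
\end{equation}
To see this, regard $w_i$ as fixed. If $w_i<0$, then the left-hand side is at most $C\si_i^{-\nu q}$, while $\pr(\xi_i>w_i)\ge1/2$. If $w_i\ge0$, note that $\si_i^\nu\tau_{i,\nu}$ equals ${\rm He}_\nu(\xi_i)$ on $\{\xi_i>w_i\}$ and equals $-\exn({\rm He}_\nu(\xi_i);\xi_i>w_i)/\Phi(w_i)$ elsewhere. Then use $\Phi(w_i)\ge1/2$ and Jensen's inequality.

Products of the $\tau$'s over different index sets are orthogonal, and each index set arises from boundedly many pairs $(e,e')$. Hence~\eqref{score} and Lemma~\ref{le4}(ii) give
\[
\exn\Bigl(\sum a_ea_{e'}\exn(\eta_{e,e'}|\Gc)\Bigr)^2\le C(1-\theta)^{-3}\,\Pi ,
\]
the sum being over the group. Thus $|\psi''(\theta)|\le C(1-\theta)^{-3/2}\Pi^{1/2}$. By Taylor's formula and Lemma~\ref{le1}(iv),
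\[
|\psi(1)-\psi(0)-\psi'(0)|\le\int_0^1(1-\theta)|\psi''(\theta)|\,d\theta\le CH^2+o(1).
\]
The same orthogonality argument shows that the loops contribute at most $C(\sum_iK_{ii}/i)^{1/2}=o(1)$ to $\psi'(0)$. The other edges contribute $\exn f(V(\xi))Q$. Taking the supremum over $f$ proves the second assertion.

For the first one, take $\theta=0$ and write $\tau_i:=\tau_{i,1}$. By Jensen's inequality, it suffices to bound the fourth moment of $\sum r_{j-i}\tau_i\tau_j$, the sum being over the pairs $i<j$ from one group. Burkholder's inequality~\cite{Bu88} states that $\exn|\sum_kD_k|^4\le C\exn(\sum_k|D_k|^2)^2$ for martingale differences $D_k$ with values in a Hilbert space.

Apply it twice, conditionally on~$\Gc_0$. The first application is to the sum over increasing~$j$. The second is to the resulting vector $(\tau_j\sum_{i<j}r_{j-i}\tau_i)_j$, which is a sum of martingale differences over decreasing~$i$. We get
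\[
\exn\Bigl(\sum r_{j-i}\tau_i\tau_j\Bigr)^4\le C\,\exn\Bigl(\sum r_{j-i}^2\tau_i^2\tau_j^2\Bigr)^2\le C\,\Pi ,
\]
where the last step again uses~\eqref{score} and Lemma~\ref{le4}(ii). Lemma~\ref{le6} is proved.
\end{proof}

\begin{lemo}\label{le7}
If $d=1$, then $\exn Q^2\ge cH^2-o(1)$.
\end{lemo}

\begin{proof}
Write $V_j:=V_j(\xi)$, $\Fc_j:=\si(V_n,\ldots,V_j)$ and $\hat\xi_j:=\exn(\xi_j|\Fc_{n'})$. We have $V_j=V_{j-1}\vee g_j(\xi_j\vee u_j)$ for $j>n$. So, given $\Fc_{n'}$, the vector $(\xi_m,\ldots,\xi_n)$ and the r.v.'s $\xi_{n+1},\ldots,\xi_{n'}$ are independent. The conditional law of the vector depends only on $V_n$, and that of $\xi_j$, $j>n$, only on $(V_{j-1},V_j)$.

It follows that $\hat\xi_j$, $j>n$, are $\{\Fc_j\}$-martingale differences, and that $Q$ is the sum of an $\Fc_n$-measurable r.v.\ and $\sum_{j>n}\hat\xi_j\Theta_j$, where $\Theta_j:=\sum_{i<j}r_{j-i}\hat\xi_i$ is $\Fc_{j-1}$-measurable. Hence
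\begin{equation}\label{mart}
\exn Q^2\ge\sum_{j>n}\exn\,\hat\xi_j^2\Theta_j^2 .
\end{equation}

By~\eqref{reg}, $g_l(u_l)\le-2/s_l$ for all $l\in W$. Therefore, if $i>n$ and $v\ge-2/s_i$, then
\begin{equation}\label{seen}
\hat\xi_i=\xi_i\ge t_i^{1/2}\quad\mbox{on the event }\{V_{i-1}\le v<V_i\}.
\end{equation}
Indeed, on that event $V_i=g_i(\xi_i)$ and $\La(\xi_i)<2p_i\le C/i$.

Fix $j>n$. The event
\[
E:=\{V_{j-1}\le-1/s_j\}=\bigcap_{m\le l<j}\{g_l(\xi_l)\le-1/s_j\}
\]
has probability at least $e^{-1}$. Write $\pr'$ and $\exn'$ for probability and expectation given~$E$. Since $\pr(g_j(\xi_j)>-1/s_j)=1-e^{-p_j}\ge c/j$, relation~\eqref{seen} yields
\begin{equation}\label{outer}
\exn\,\hat\xi_j^2\Theta_j^2\ge c\,\frac{t_j}j\,\exn'\Theta_j^2 .
\end{equation}

Under $\pr'$ the $\xi_l$'s remain independent. For $l<j$, one has $\exn'\xi_l\le0$, and $g_l(\xi_l)+1/s_j$ has d.f.\ $e^{\al_lx}$, $x\le0$. As $E\in\Fc_{n'}$, we also have $\hat\xi_i=\exn'(\xi_i|\Fc_{n'})$ $\pr'$-a.s. So the r.v.'s $\hat\xi_i-\exn'\xi_i$, $n<i<j$, are martingale differences under~$\pr'$.

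For $v:=-1/s_j-1/s_i$, the event in~\eqref{seen} has $\pr'$-probability at least $e^{-1}(1-e^{-p_i})\ge c/i$. Consequently,
\[
\exn'\Theta_j^2\ge\sum_{n<i<j}r_{j-i}^2\,\exn'(\hat\xi_i-\exn'\xi_i)^2\ge c\sum_{n<i<j}r_{j-i}^2\frac{t_i}i .
\]
Together with~\eqref{mart} and~\eqref{outer}, this gives $\exn Q^2\ge cH^2(n+1,n')$. It remains to use Lemma~\ref{le1}(i).
\end{proof}

We can now complete the proof of the theorem.

(i) With probability $1-o(1)$, the vector $b=\ep\xi$ satisfies $|b_j|\le t_j^{-1/2}$ for all~$j$. For this vector, $\exn\beta\le\sum_{j\ge m}t_j^{-5/4}/j\to0$. Applying Lemma~\ref{le5} conditionally on $\xi$, we obtain
\[
d_{TV}\bigl(V(Z+\ep\xi),V(Z)\bigr)\to0 .
\]
Lemma~\ref{le3} applies to the independent scheme as well, with $\xi$ in place of~$Z$. Hence, by Lemma~\ref{le6},
\begin{equation}\label{main}
\bigl|2D(n,n')-\exn|Q|\bigr|\le CH^2+CL^{-c}+o(1).
\end{equation}

We have $\exn|Q|\le(\exn Q^4)^{1/4}\le CH+o(1)$. Neither $D$, $H$ nor the constants depend on $L$, and $L$ is arbitrary. This proves the upper bound for $H\le1$. For $H>1$ it is trivial.

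For the lower bound we may take $d=1$, since $D(n,n')$ is non-decreasing in~$d$. By H\"older's inequality and Lemmata~\ref{le6} and~\ref{le7},
\[
cH^2-o(1)\le\exn Q^2\le(\exn|Q|)^{2/3}\bigl(CH^4+o(1)\bigr)^{1/3},
\]
so that $\exn|Q|\ge cH-o(1)$. Letting $L\to\infty$ in~\eqref{main}, we find that $D(n,n')\ge cH-CH^2-o(1)$ for $H\le1$. This is the required bound when $H\le h_0$, for a small enough constant $h_0\in(0,1]$.

If $H(n,n')>h_0$, let $n''<n'$ be the largest integer with $H(n,n'')\le h_0$. By~\eqref{step}, $H(n,n'')=h_0-o(1)$. Hence $D(n,n')\ge D(n,n'')\ge ch_0-o(1)$, which completes the proof of~(i).

(ii) Consider the r.v.'s $\zeta=e^{\eta}/\exn e^\eta$, where $\eta=\sum_{a\le k}\lambda_aZ_a$ is a finite linear combination. They span a dense subspace of the square integrable functions of $\boldsymbol Z$ (see Ch.~2 in~\cite{Ja97}), so it suffices to treat one such~$\zeta$.

Weighting by $\zeta$ shifts the mean of the Gaussian vector $Z$:
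\[
\exn\,\zeta f(Z)=\exn f(Z+b),\qquad b_j:=\sum_{a\le k}\lambda_ar_{j-a},
\]
for any bounded Borel~$f$. By \Conn, $|b_j|\le t_j^{-1/2}$ on $W$ for large $n$, and $\beta\to0$ by Lemma~\ref{le1}(ii). So Lemma~\ref{le5} gives ${\rm Cov}(\zeta,\ind_{B'})\to0$ uniformly over the events $B'$ determined by~$V(Z)$.

By Lemma~\ref{le3}, each event $B$ in the statement differs from such a $B'$ by an event of probability at most $CL^{-c}+o(1)$. The Cauchy--Schwarz inequality now gives
\[
\limsup_{n\to\infty}\sup_B|{\rm Cov}(\zeta,\ind_B)|\le(CL^{-c}\,\exn\zeta^2)^{1/2},
\]
and $L$ is arbitrary. Theorem~\ref{th2} is proved.
\end{proof}

\end{document}
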